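\documentclass[twoside]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Thr}{\mathrm{Throughput}}
\newcommand{\ts}{t_{\mathrm{service},k}}
\newcommand{\bin}{\mathrm{bin}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\title{A Scaling Proof of the Multi-Bin Batching Throughput Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under static batching, a large language model (LLM) server spends as long on a batch as on its slowest request.
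Guldogan, Kunde, Lee and Pedarsani proposed sorting requests into $k$ bins by length before batching them.
For uniform service times, they proved that equal bins are optimal and that the mean batch time then exceeds the mean request time by exactly $l_B/k$, where $l_B$ is the excess without binning.
Their proof analyzes a multivariate objective through its gradient and Hessian.
We give a proof of a few lines that takes no derivatives.
By scaling, a bin of probability $p_i$ has excess $p_il_B$, so the overall excess is $l_B\sum_i p_i^2$.
The optimal bins and the optimal throughput can both be read off from this expression.
We also extend the optimality to bins that need not be intervals, and replace the Hessian argument for exponential service times by a one-variable recursion.
\end{abstract}

\section{Introduction}

LLM servers process requests in batches in order to use their parallel hardware.
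When batching is static, a slot whose request has finished stays idle until the whole batch is done.
\emph{Multi-bin batching}, introduced by \citet{guldogan2024}, reduces this idle time by batching together only requests of similar length.

The main theorem of that paper concerns batches of size $B$ and service times that are uniform on an interval, with mean $m$.
It says that $k$ equal bins maximize throughput, and that the maximum is $B/(m+l_B/k)$ for an explicit constant $l_B$.
The original proof writes the mean batch time as a function of $k-1$ boundaries and differentiates it twice.
It then checks that the tridiagonal Hessian is positive definite, solves the stationarity equations, and sums two arithmetic progressions to evaluate the optimum.
Can the formula be seen directly?

An example suggests how.
Let $B=3$, with service times uniform between $0$ and $12$ seconds.
On average a request takes $6$ seconds and a batch takes $9$, so a slot idles for $3$ seconds.
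Now split the range at $4$ seconds.
The first bin is a copy of the original system shrunk to one third of its size, so its slots idle for $1$ second on average.
The second is a copy shrunk to two thirds, so its slots idle for $2$ seconds.
The bins supply one third and two thirds of the batches, and the mean idle time becomes $3\,[(1/3)^2+(2/3)^2]$.
The size of a bin thus enters twice: it determines how often the bin is used, and how much time each use wastes.
This observation is the whole proof.

The paper makes the following contributions:
\begin{itemize}
\item We prove the throughput theorem, including the optimality of equal bins, from a single identity that holds for all boundaries (Lemma~\ref{lem:identity} and Theorem~\ref{thm:main}). The bound on the number of bins and the latency formula follow quickly.
\item We show that equal intervals remain optimal among all rules that assign requests to $k$ bins independently and in the same way, including randomized rules and rules based on length predictors (Proposition~\ref{prop:general}).
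\item For exponential service times, we recover the boundaries of \citet{guldogan2024} from the inequality $e^z\ge 1+z$. The argument also reduces their throughput bound to a single term, from which its convergence to capacity follows (Section~\ref{sec:exp}).
\end{itemize}

\section{Related Work}

\paragraph{Multi-Bin Batching}
The model, the algorithm and the results reproved here are due to \citet{guldogan2024}.
Theorem~\ref{thm:main} below combines their Lemma~4.1 and Theorem~4.2, and Theorem~\ref{thm:bins} is their Theorem~4.3.
Sections~\ref{sec:latency} and~\ref{sec:exp} cover their Lemma~5.1, Lemma~6.1 and Corollary~6.1.1.
We use none of those results, and we know of no other published proof of them.

\paragraph{Batching and Length Variability}
\citet{pinedo2007} studies stochastic scheduling when a batch lasts as long as its longest job.
Measuring waste by the difference between the maximum and the average length is also standard.
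BucketServe \citep{zheng2025}, for example, uses a normalized form of this difference to motivate adaptive length buckets.
Continuous batching \citep{yu2022} refills slots as they become free, and lies outside the model considered here.

\paragraph{Scalar Quantization}
Our method is borrowed from quantization theory \citep{gray1998,graf2000}.
The classical proof that equal cells are optimal for a uniform source notes that the error of a cell scales as a power of its length, and then applies convexity.
For exponential sources, memorylessness gives the optimal cells one at a time \citep{sullivan1996}.
Our contribution is to notice that both arguments apply to batching once the right quantity is tracked.
The comparison in Proposition~\ref{prop:general} is an instance of the dispersive order \citep{shaked2007}, and we prove it directly.

\section{Problem Setup and the Multi-Bin Batching Algorithm}

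We use the model of \citet{guldogan2024}, and write $[k]=\{1,\dots,k\}$.

\begin{assumption}\label{asm:arrivals}
Requests arrive in a Poisson stream of rate $\lambda$, independent of their service times, and wait in an unbounded buffer.
One server processes batches of exactly $B\ge1$ requests.
A batch with service times $x_1,\dots,x_B$ occupies it for time $\max_j x_j$.
\end{assumption}

\begin{assumption}\label{asm:uniform}
Service times are independent and uniform on $[l_{\min},l_{\max}]$, where $0\le l_{\min}<l_{\max}$.
\end{assumption}

Put $W=l_{\max}-l_{\min}$ and $m=(l_{\min}+l_{\max})/2$.
The constant in the throughput theorem is
\begin{equation}\label{eq:lB}
l_B=\frac{B\,l_{\max}+l_{\min}}{B+1}-m=\left(\frac{B}{B+1}-\frac12\right)W .
\end{equation}
It vanishes for $B=1$ and is positive for $B\ge2$.

\subsection{Multi-Bin Batching Algorithm}

Fix boundaries $l_{\min}=l_0\le l_1\le\dots\le l_k=l_{\max}$.
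A request with service time $x$ joins bin $i$ if $l_{i-1}\le x<l_i$, and we write $p_i$ for the probability of this event.
As soon as a bin holds $B$ requests, they leave it as a batch.
Batches are served in order of formation.
The case $k=1$ is ordinary static batching.

\section{Throughput Analysis}

All batches have the same size, so bin $i$ supplies a long-run fraction $p_i$ of them.
This leads to the definition of throughput used by \citet{guldogan2024}.

\begin{definition}[Saturated throughput]\label{def:throughput}
The throughput is $B/\E[\ts]$, where
\begin{equation}\label{eq:service}
\E[\ts]=\sum_{i=1}^k p_i\,\E\Big[\max_{j\in[B]}x_j \,\Big|\, \bin=i\Big].
\end{equation}
In the $i$th term, $x_1,\dots,x_B$ are independent draws from the service-time distribution conditioned on bin $i$.
Terms with $p_i=0$ are omitted.
\end{definition}

We first evaluate \eqref{eq:service} for arbitrary boundaries.

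\begin{lemma}\label{lem:identity}
Under Assumption~\ref{asm:uniform}, every choice of boundaries satisfies
\begin{equation}\label{eq:identity}
\E[\ts]=m+l_B\sum_{i=1}^k p_i^2 .
\end{equation}
\end{lemma}

\begin{proof}
The maximum of $B$ independent uniform variables on $[0,1]$ has mean $\int_0^1(1-u^B)\,du=B/(B+1)$.
By \eqref{eq:lB}, this exceeds the mean of a single variable by $l_B/W$.
Service times in bin $i$ are uniform on an interval of length $p_iW$, so shifting and rescaling gives
\begin{equation}\label{eq:scaling}
\E\Big[\max_j x_j\,\Big|\,\bin=i\Big]=\E[x_1\mid\bin=i]+p_i\,l_B .
\end{equation}
Multiply by $p_i$ and sum over $i$.
The conditional means average to the overall mean $m$.
\end{proof}

The main theorem is now immediate.

\begin{theorem}[\citealp{guldogan2024}]\label{thm:main}
Under Assumption~\ref{asm:uniform}, the boundaries $l_i=l_{\min}+\frac{i}{k}(l_{\max}-l_{\min})$ maximize the throughput of $k$-bin batching, and the maximum is
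\begin{equation}\label{eq:main}
\Thr_k=\frac{B}{m+l_B/k}.
\end{equation}
As $k\to\infty$, it increases to $c_{\max}=B/m$.
For $B\ge2$, the increase is strict and the optimal boundaries are unique.
\end{theorem}

\begin{proof}
Since $\sum_i p_i=1$, we have $\sum_i p_i^2=1/k+\sum_i(p_i-1/k)^2$.
Hence \eqref{eq:identity} is at least $m+l_B/k$.
Equality holds when all $p_i=1/k$, that is, at the stated boundaries, and only then if $l_B>0$.
The dependence on $k$ is evident from \eqref{eq:main}.
\end{proof}

\begin{remark}
The proof also gives the exact price of unequal bins: they add $l_B\sum_i(p_i-1/k)^2$ to the mean batch time.
\end{remark}

Inverting \eqref{eq:main} gives the number of bins needed for a target throughput.

\begin{theorem}[\citealp{guldogan2024}]\label{thm:bins}
Under Assumptions~\ref{asm:arrivals} and~\ref{asm:uniform}, for any $\epsilon>0$ and $k\ge1$, we have $\Thr_k\ge c_{\max}-\epsilon$ if and only if
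\[
k\ge\left\lceil\frac{(c_{\max}-\epsilon)\,l_B}{\epsilon\,m}\right\rceil .
\]
In particular, $O(1/\epsilon)$ bins suffice.
\end{theorem}

\begin{proof}
By \eqref{eq:main}, $c_{\max}-\Thr_k=c_{\max}l_B/(km+l_B)$.
This is at most $\epsilon$ exactly when $\epsilon km\ge(c_{\max}-\epsilon)l_B$.
\end{proof}

This completes the proof of the throughput results for uniform service times.
We next give an extension, which is not needed above.
A predictor may send requests of the same length to different bins, so bins need not be disjoint intervals.
Definition~\ref{def:throughput} still applies, and \eqref{eq:scaling} survives as an inequality.

\begin{proposition}\label{prop:general}
Suppose that the pairs $(x,\bin)\in[l_{\min},l_{\max}]\times[k]$ of successive requests are i.i.d., with any joint distribution under which $x$ is uniform.
Let $p_i=\Pr(\bin=i)$.
Then $\E[\ts]\ge m+l_B\sum_i p_i^2$, so the throughput is at most $\Thr_k$.
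\end{proposition}

\begin{proof}
Fix a bin with $p_i>0$, and let $F$ be the distribution function of its service times.
For $s\le t$,
\[
p_i\,\big(F(t)-F(s)\big)=\Pr(s<x\le t,\ \bin=i)\le (t-s)/W .
\]
Thus $F$ is continuous, so for a batch from this bin the variables $u_j=F(x_j)$ are independent and uniform on $[0,1]$.
Taking $s=x_1$ and $t=\max_j x_j$ gives
\[
\max_j x_j-x_1\ge p_iW\Big(\max_j u_j-u_1\Big).
\]
The right side has mean $p_il_B$, so \eqref{eq:scaling} holds with $\ge$ in place of $=$.
Average over the bins and use $\sum_i p_i^2\ge1/k$.
\end{proof}

\section{Latency Analysis}\label{sec:latency}

The latency of a request runs from its arrival to the completion of its batch, and expected latency refers to the average over requests.
As in \citet{guldogan2024}, we leave out the wait for a free server, which gives a lower bound for the single-server system.

\begin{assumption}\label{asm:servers}
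The single server is replaced by infinitely many, so service starts at the moment a batch is formed.
\end{assumption}

\begin{lemma}\label{lem:latency}
Under Assumptions~\ref{asm:arrivals} and~\ref{asm:uniform}, modified as in Assumption~\ref{asm:servers}, any boundaries with all $p_i>0$ give
\[
\E[t_{\mathrm{latency}}]=m+l_B\sum_{i=1}^k p_i^2+\frac{(B-1)k}{2\lambda}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:latency}.
Setting $p_i=1/k$ recovers the formula of \citet{guldogan2024}.
Since the last term does not depend on the boundaries, equal bins also minimize this latency among all choices of $k$ nonempty intervals.

\section{Analysis under Exponentially Distributed Service Time}\label{sec:exp}

For exponential service times, memorylessness takes over the role of scaling.

\begin{assumption}\label{asm:exp}
Service times are independent and exponential with rate $\mu$.
The boundaries satisfy $0=l_0\le l_1\le\dots\le l_{k-1}<l_k=\infty$.
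\end{assumption}

In this case \citet{guldogan2024} optimize an upper bound on the mean batch time, and we treat the same bound.
Let $H_B=1+\frac12+\dots+\frac1B$, and define
\[
L_1=H_B,\qquad L_{n+1}=1+\log L_n\quad(n\ge1).
\]

\begin{lemma}\label{lem:exp}
Under Assumption~\ref{asm:exp},
\begin{equation}\label{eq:U}
\E[\ts]\le U_k:=\sum_{i=1}^{k-1}p_i\,l_i+p_k\Big(l_{k-1}+\frac{H_B}{\mu}\Big).
\end{equation}
The minimum of $U_k$ is $L_k/\mu$.
It is attained exactly at the boundaries $l_i=\frac1\mu\sum_{j=1}^i\log L_{k-j}$, $i\in[k-1]$.
\end{lemma}

The proof, given in Appendix~\ref{app:exp}, removes the first bin and applies induction.
It produces the minimum value along with the minimizer.

\begin{corollary}\label{cor:exp}
At the boundaries of Lemma~\ref{lem:exp}, the throughput lies between $B\mu/L_k$ and $B\mu$.
For fixed $B\ge2$, we have $L_k=1+(2+o(1))/k$ as $k\to\infty$.
\end{corollary}

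\begin{proof}
The lower bound is Lemma~\ref{lem:exp}.
The upper bound follows from $\max_j x_j\ge x_1$, which gives $\E[\ts]\ge1/\mu$.
For $B\ge2$, the numbers $\delta_k=L_k-1$ are positive and satisfy $\delta_{k+1}=\log(1+\delta_k)<\delta_k$.
They therefore decrease to the only fixed point, $0$.
Since $\log(1+\delta)=\delta-\delta^2/2+O(\delta^3)$, we get $1/\delta_{k+1}-1/\delta_k\to1/2$, and summing gives $k\delta_k\to2$.
\end{proof}

\begin{remark}
Corollary~6.1.1 of \citet{guldogan2024} states the lower bound as $B\mu/f(\boldsymbol q)$, where $f(\boldsymbol q)$ is $\mu U_k$ at these boundaries, written out as a sum of $k$ terms involving products and logarithms.
Lemma~\ref{lem:exp} shows that this sum equals $L_k$.
As in their paper, the boundaries are optimal for the bound $U_k$, and no claim is made that they minimize the exact mean batch time.
\end{remark}

\section{Conclusion}

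With uniform service times, each bin is a rescaled copy of the unbinned system.
Subtracting the mean request time exposes this fact and turns the choice of boundaries into the minimization of $\sum_i p_i^2$.
With exponential service times, what lies beyond the first bin is a shifted copy of the system with one bin fewer, and the choice becomes a one-variable recursion.
In both cases the results of \citet{guldogan2024} follow without multivariate calculus.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:latency}}\label{app:latency}

\begin{proof}
The waiting-time count is that of \citet{guldogan2024}, with unequal bins allowed.
Arrivals to bin $i$ are Poisson with rate $\lambda p_i$.
The $j$th member of a batch waits for $B-j$ further arrivals, so the mean wait over the $B$ positions is $(B-1)/(2\lambda p_i)$.
After weighting by $p_i$, each of the $k$ bins contributes $(B-1)/(2\lambda)$.
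It remains to add the mean batch time \eqref{eq:identity}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exp}}\label{app:exp}

\begin{proof}
Rescale time so that $\mu=1$.
A batch from bin $i<k$ takes at most $l_i$.
By memorylessness, a batch from bin $k$ takes $l_{k-1}$ plus the maximum of $B$ independent unit exponentials.
That maximum has mean $H_B$, because the next completion takes mean time $1/r$ while $r$ of them remain.
This proves \eqref{eq:U}.

We minimize $U_k$ by induction on $k$, starting from $U_1=H_B=L_1$.
Let $k\ge2$, and let $U'_{k-1}$ be the bound \eqref{eq:U} for the $k-1$ bins with boundaries $0,\ l_2-l_1,\ \dots,\ l_{k-1}-l_1,\ \infty$.
By memorylessness, these bins have probabilities $e^{l_1}p_2,\dots,e^{l_1}p_k$.
Subtracting $l_1=\sum_i p_il_1$ from \eqref{eq:U} therefore leaves $e^{-l_1}U'_{k-1}$.
The induction hypothesis and the inequality $e^z\ge1+z$ now give
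\[
U_k=l_1+e^{-l_1}U'_{k-1}\ \ge\ l_1+e^{\log L_{k-1}-l_1}\ \ge\ 1+\log L_{k-1}=L_k .
\]
The second inequality is tight exactly when $l_1=\log L_{k-1}$, which is an admissible value because every $L_n\ge1$.
By induction, the first is tight exactly when $l_i-l_1=\sum_{j=2}^{i}\log L_{k-j}$ for $2\le i\le k-1$.
Together these conditions give the stated boundaries.
\end{proof}

\end{document}
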